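# Dense minimum-cost flow in $O(n^2)$ expected word operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Las Vegas word-RAM algorithm for exact minimum-cost flow on a directed graph with $n$ vertices and $m$ arcs, at most one per ordered pair, with polynomially bounded integer capacities, costs, and demands. Its expected running time is $O(m+n^2/\log^{1/200}n)$. On dense graphs this is linear in the input size, and hence optimal. The algorithm follows a dual central path whose barrier is supported on small random submatrices. Most arcs are replaced by a few penalty terms per vertex, and the remaining arcs are found in a compressed copy of the cost matrix.

## 1 Main result

**Theorem 1.1.** *Fix $C>0$. Consider a directed graph with $n\ge2$ vertices and $m$ arcs in which*

- *no ordered pair carries more than one arc, and*
- *all lower bounds, capacities, costs, and demands are integers in $[-n^C,n^C]$.*

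*In the model of Section 1.2, a Las Vegas algorithm returns either an integral minimum-cost flow with integer potentials certifying optimality, or a certificate of infeasibility. Its expected number of word operations is*

$$O\big(m+n^2/\log^{1/200}n\big).$$

**Corollary 1.2.** *For polynomially bounded integer data and no parallel arcs, the same bound holds for maximum flow, the assignment and transportation problems, and single-source shortest paths with negative lengths, including negative-cycle detection.*

Stepin [Ste26] solves the same problem in $O(n^2\log n(\log\log n)^{40})$ operations. The bounds $\widetilde O(m+n^{1.5})$ of van den Brand et al. [vdBLL+21] and $m\log^{O(1)}n$ of Wice [Wic26] also carry logarithmic factors on dense graphs.

Theorem 1.1 removes these factors whenever $m\ge n^2/\log^{1/200}n$. For much sparser graphs Wice's bound remains better. Our linear bound is on the expectation. Running $O(\log n)$ time-capped copies gives the guarantee of [Ste26], a worst-case bound with failure probability $n^{-c}$ for any fixed $c$, in $O(n^2\log n)$ operations.

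### 1.1 Logarithmic factors and constants

Constants may depend on $C$, and $n$ is assumed large. Smaller inputs use any exact algorithm.

Let $k_1$ be the largest power of two not exceeding $\log^{1/10}n$. Let $k_{j+1}$ be the largest power of two not exceeding $k_j^{9/8}$. The *levels* are $1,\dots,J$, where $J$ is the last index with $k_J\le n^{1/1000}$. Thus $J=O(\log\log n)=k_1^{o(1)}$ and $k_J=n^{\Omega(1)}$.

Let $\gamma_j$ be $k_j^{-4/5}$ rounded down to a power of two. Put

$$\kappa=k_J^{1/200},\qquad \nu=J+2,\qquad \mu=\log^{-40}n,$$

and fix a constant integer $r$ with $\kappa^r\ge n^3$.

### 1.2 Machine model and cited results

We use the word RAM of [Ste26]. It has $O(\log n)$-bit words, the usual arithmetic and Boolean operations, random words, and polynomial address space that need not be cleared. Write $x_+=\max\{x,0\}$. Besides standard tail bounds and facts about spanning trees, we use three results.

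- **Sparse flow** [Wic26, Theorem 2.1]. On a multigraph with $m'$ arcs and vertices and integer data of magnitude at most $W$, an integral minimum-cost flow and optimal integer potentials can be found in expected time $m'\log^{O(1)}(m'+W)$.
- **Expander decomposition** [SW19]. Given a multigraph with $m'$ edges, loops allowed, and $\varphi>0$, one can with high probability partition its vertices into clusters of conductance at least $\varphi$, cutting $O(\varphi m'\log^3m')$ edges, in time $O(m'\varphi^{-1}\log^4m')$.
- **Contraction** [LT91, Theorem 4.12]. If $\epsilon_i$ are independent random signs and the $g_i$ are 1-Lipschitz with $g_i(0)=0$, then for every bounded set $A$,
$$\mathbb E\sup_{a\in A}\Big|\sum_i\epsilon_ig_i(a_i)\Big|\le2\,\mathbb E\sup_{a\in A}\Big|\sum_i\epsilon_ia_i\Big|.$$

### 1.3 The algorithm

The algorithm minimizes the dual objective. It recovers the flow only at the end.

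1. *Fix a barrier.* The barrier lives on random tuples of vertices. A typical tuple of size about $k$ barely moves while the path parameter changes by a factor $1+k^{-4/5}$.
2. *Run $O(1)$ epochs.* One pass at the start of an epoch separates *soft* arcs, which can be sampled, from *hard* arcs, whose reduced costs rarely change sign.
3. *Take snapshots.* A tuple of size about $k$ protects all but about $n^2/k$ hard arcs. Only the unprotected arcs pass to the next level.
4. *Take steps.* Protected arcs are replaced by penalties. When a penalty becomes active, the arcs behind it are made explicit. Each round of this process reduces the remaining error geometrically.

### 1.4 Where the logarithm goes

The path has length $O(\log n)$ in the logarithm of its parameter. Packing arcs into words nearly cancels this factor. The gap between the $k^{4/5}$ snapshots per unit length and the $n^2/k$ arcs per snapshot pays for the packing overhead. The expected costs are as follows.

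| Task | Work |
|---|---|
| passes over the input, and refinement of packed costs | $O(m)$ |
| packed lists | $n^2/\log^{1/100-o(1)}n$ |
| unpacked lists | $O(n^2/\log n)$ |
| sampled and explicit subproblems | $n^{2-\Omega(1)}$ |

## 2 A barrier on random tuples

### 2.1 The dual objective

In Sections 2–7 the instance is feasible and has no loops. Its lower bounds are zero, its capacities are $U_e\ge1$, and its data have magnitude at most $W=n^{O(1)}$. With $b_v$ the required net inflow at $v$, put

$$s_{uv}(x)=c_{uv}+x_u-x_v,\qquad f(x)=-b^Tx+\sum_eU_e(-s_e(x))_+.$$

Every feasible flow $\pi$ satisfies

$$c^T\pi+f(x)=\sum_e\big[\pi_e(s_e)_++(U_e-\pi_e)(-s_e)_+\big].\tag{1}$$

The minimum $f^*$ of $f$ is minus the optimal cost. Fix a minimizer $x^*$ with $\|x^*\|_\infty\le nW$.

We view arc $uv$ as the entry in row $u$ and column $v$ of a partial matrix. A *line* is a row or a column.

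### 2.2 Tuples and the barrier

At level $j$ write $k=k_j$, $H=2\log_2k+4$, and $K=Hk/2$. We add the subscript $j$ when needed. A *tuple* has layers $0,\dots,H-1$. An even layer consists of $k$ independent uniform columns, and an odd layer of $k$ independent uniform rows. These lines are its *landmarks*.

At the start, draw a family $\mathcal P_j$ of $N=\lceil n^{1.9}\rceil$ independent tuples for each level. An arc between two landmarks of one tuple is a *barrier arc*. With probability $1-o(1)$, each arc lies in at most 100 tuples and each line contains at most $n^{0.92}$ barrier arcs.

Hoeffding's inequality and a union bound give the following, also with probability $1-o(1)$.

**Transfer principle.** *For each of $2^{O(n\log n)}$ prescribed functions from tuples to $[0,1]$, its average over $\mathcal P_j$ differs from its mean on a uniform tuple by at most $n^{-0.4}$.*

Each function to which we apply this is specified by a level, a path parameter, and constantly many grid points and vertex partitions.

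For each barrier arc add a coordinate $\lambda_e>|s_e|$, and replace its term in $f$ by $U_e(\lambda_e-s_e)/2$. Points now include these coordinates, and $x^*$ has $\lambda_e=|s_e|$. The infimum of $f$ is still $f^*$.

Let $G_P$ be the bipartite graph of arcs between the landmarks of $P$, with repeated landmarks treated as distinct. Define

$$\psi_P=\frac{\sqrt K}{2}\log\sum_{T}\prod_{e\in T}\lambda_e^{-2}-\frac1{\sqrt K}\sum_{e\in G_P}\log(\lambda_e^2-s_e^2),$$

$$\Psi=-\frac1n\sum_v\log(4n^2W^2-x_v^2)+\sum_{j=1}^J\frac1{4K_j^{3/2}N}\sum_{P\in\mathcal P_j}\psi_P,$$

where $T$ ranges over the maximal forests of $G_P$. The function $\psi_P$ adapts Vaidya's combined volumetric and logarithmic barrier [Vai96, Ans97].

The *factors* $\phi$ of $\Psi$ are the occurrences of the affine functions $2nW\pm x_v$, $\lambda_e\pm s_e$, and $\lambda_e$. Their *weights* are $w_\phi=-\partial\Psi/\partial\log\phi\ge0$. Each tuple has total weight at most $1/N$, so $\sum_\phi w_\phi\le\nu$.

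**Lemma 2.1.** *Each $\psi_P$ is convex. For $\varrho_\phi=\phi(z)/\phi(x)-1$,*

$$-\sum_\phi w_\phi(x)\log(1+\varrho_\phi)\le\Psi(z)-\Psi(x)\le\tfrac12\sum_\phi w_\phi(x)\big((1+\varrho_\phi)^{-2}-1\big).\tag{2}$$

*Along any line segment, each $e\in G_P$ satisfies*

$$\psi_P''\ge|\lambda_e's_e'|/\lambda_e^2.\tag{3}$$

*Proof.* Let $V=\frac12\log\sum_T\prod_{e\in T}\lambda_e^{-2}$. It is convex and increasing in the variables $-\log\lambda_e$. This gives convexity and the left side of (2). By the matrix-tree theorem, $V$ is half a log-determinant, so it is concave in the conductances $\lambda_e^{-2}$. This gives the right side of (2). The plain logarithmic terms satisfy both bounds directly.

Let $\sigma_e$ be the probability that $e$ lies in a forest drawn with these product weights. Differentiation gives

$$V''=\sum_e\sigma_e(\lambda_e'/\lambda_e)^2+2\operatorname{Var}\Big(\sum_{e\in T}\lambda_e'/\lambda_e\Big).$$

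The effective resistance of $e$ is $\sigma_e\lambda_e^2$, and $s'$ is a vector of potential differences. Hence $(s_e'/\lambda_e)^2\le\sigma_e\sum_{e'}(s_{e'}'/\lambda_{e'})^2$. Also $(-\log(\lambda^2-s^2))''\ge(s'/\lambda)^2/2$. Therefore

$$\psi_P''\ge\sqrt K\sigma_e(\lambda_e'/\lambda_e)^2+\frac{(s_e'/\lambda_e)^2}{2\sqrt K\sigma_e},$$

and the arithmetic–geometric mean inequality gives (3). □

### 2.3 Minimizers

**Lemma 2.2.** *Let $g$ be convex and let $x$ minimize $g+\Psi$.*

*(a) Every $z$ in the closure of the domain satisfies $\sum_\phi w_\phi(x)\phi(z)/\phi(x)\le\nu+g(z)-g(x)$. In particular, $g(x)-\inf g\le\nu$.*

*(b) If $g$ depends on $\lambda_e$ only through $tU_e\lambda_e/2$, then $tU_e(\lambda_e-|s_e|)\le n^{-1.89}$ at $x$.*

*(c) If $x'$ minimizes $(1+\gamma)g+\Psi$ with $\gamma>0$, then $(g+\Psi)(x')-(g+\Psi)(x)\le2\nu\gamma^2$.*

*Proof.* Part (a) is first-order optimality.

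For (b), the factors involving $\lambda_e$ have total weight at most $100/N$, and each is at least $\lambda_e-|s_e|$. Set the derivative in $\lambda_e$ to zero.

For (c), take $z=x'$, $\Delta=g(x)-g(x')$, and $A=\sum w_\phi(-\varrho_\phi)_+$. Optimality of $x$ gives $\Delta\le-\sum w_\phi\varrho_\phi\le A$. Optimality of $x'$ gives $\Psi(x')-\Psi(x)\le(1+\gamma)\Delta$. By (2),

$$A^2/(2\nu)\le\sum w_\phi\big(\varrho_\phi-\log(1+\varrho_\phi)\big)\le\gamma\Delta\le\gamma A.$$

The difference in (c) is at most $\gamma\Delta\le2\nu\gamma^2$. □

Let $S$ be the multiset of the $NK_1^2$ row–column pairs in the level-1 tuples. Their factors $\lambda_e\pm s_e$ have weight $1/(4|S|)$. Part (a) gives

$$\frac1{|S|}\sum_{\text{arcs }e\in S}\left(\frac{(\lambda_e+s_e)(z)}{(\lambda_e+s_e)(x)}+\frac{(\lambda_e-s_e)(z)}{(\lambda_e-s_e)(x)}\right)\le4\big(\nu+g(z)-g(x)\big).\tag{4}$$

Each summand is at least $\lambda_e(z)/\lambda_e(x)$.

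### 2.4 Explicit objectives and finite arithmetic

An *explicit objective of size $m'$* is a linear function plus $m'$ hinges $a(x_u-x_v+a')_+$ with $a\ge0$. Its coefficients are polynomially bounded. The coefficient of $\lambda_e$ is $tU_e/2$, where $t$ and $1/t$ are polynomially bounded.

**Lemma 2.3.** *For such an objective $g$, the vertex coordinates of the minimizer of $g+\Psi$, and the minimum value, can be computed to any fixed inverse-polynomial accuracy in expected time $(m'+n^{1.95})\log^{O(1)}n$.*

*Proof.* By Lemma 2.2(a,b), every factor at the minimizer lies between $n^{-O(1)}$ and $n^{O(1)}$. Impose such bounds as constraints.

For a large constant $A$, let $\chi$ interpolate $-\varrho+4\varrho^2$ linearly at $0$ and at $\pm2^{-i}$ for $3\le i\le A\log_2n$. Continue it as a constant above $1/8$, and as $+\infty$ below $-1/8$. Then $\chi$ is convex and nonincreasing, and $\chi(\varrho)\ge\frac12((1+\varrho)^{-2}-1)$. With $\vartheta=\log^{-2}n$,

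$$\chi(\vartheta\varrho)\le-\vartheta\log(1+\varrho)+n^{-A}\qquad(-1<\varrho\le n^{O(1)}).$$

For $\vartheta\varrho\le1/20$ this follows from $\chi(a)\le-a+5a^2+n^{-A}$ and $\varrho-\log(1+\varrho)\ge\varrho^2/(2+2|\varrho|)$. Otherwise the left side is below $-1/30$.

From the current point $x$, move to a minimizer $z$ of $g(z)+\sum w_\phi(x)\chi(\varrho_\phi)$. Compare it with the point a fraction $\vartheta$ of the way to the optimum. By (2), the error falls by a factor $1-\vartheta$, up to an additive $\nu n^{-A}$. Thus $O(\log^3n)$ iterations suffice.

In each iteration, minimize out every $\lambda_e$ separately. What remains is a sum of convex piecewise-linear functions of potential differences, with polylogarithmically many pieces each. This is the dual of a minimum-cost flow problem with one arc per breakpoint, so sparse flow solves it. The weights require one inversion of order $2K$ per tuple. The first sum in $\Psi$ turns small objective error into small error in the vertex coordinates. □

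**Numerical convention.** We round computed minimizers to a randomly shifted grid of inverse-polynomial spacing, fixed at the start, after computing them to much finer accuracy. With high probability, the result equals the rounding of the exact minimizer. It therefore does not depend on the random choices used to compute it.

Every quantity below that is compared with a relative threshold is at least $n^{-O(1)}$, so rounding changes only constants. We do not distinguish a minimizer from its rounding.

## 3 Epochs and soft arcs

We follow the minimizers of $t\tilde f+\Psi$ as $t$ grows. An *epoch* covers $t_0\le t\le\kappa t_0$. Its objective $\tilde f$ will satisfy, throughout this range and on the closure of the domain,

$$t|\tilde f-f|\le n^{-0.1}\big(1+t(f-f^*)\big).\tag{5}$$

The epoch starts from the minimizer $y^0$ of $t_0f^-+\Psi$, where the previous objective $f^-$ satisfies (5) at $t_0$.

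For the first epoch, $f^-$ consists of the barrier-arc terms alone. A small enough $t_0=n^{-O(1)}$ gives (5), and Lemma 2.3 gives $y^0$.

### 3.1 Sampling the soft arcs

An arc is *soft* if $t_0U_e|s_e(y^0)|<n^{-1.8}$, and *hard* otherwise. Divide the capacities into $O(1)$ ranges $[\bar U,\kappa\bar U)$.

**Lemma 3.1.** *In time $O(m+n^{1.97})$, the terms of the soft arcs can be replaced by $O(n^{1.96})$ explicit terms, so that the resulting $\tilde f$ satisfies (5) with probability $1-o(1)$.*

*Proof.* Treat each capacity range separately.

**Clusters.** Form the undirected multigraph of the soft arcs in $S$, and add $\lceil|S|/n\rceil$ loops at each vertex. Decompose it with $\varphi=n^{-0.05}$. By the transfer principle, at most $n^{1.96}$ soft arcs join different clusters. Keep these arcs, and all barrier arcs, unchanged.

For a point $z$, let $h$ be $z-y^0$ minus its median on each cluster. Put $\Gamma(z)=\nu+t_0(f(z)-f^*)$.

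Soft barrier arcs have $t_0\bar U\lambda_e(y^0)\le2n^{-1.8}$, by Lemma 2.2(b). Apply the conductance bound to the level sets of $h$. Then use (4), together with (5) for $f^-$. This gives

$$t_0\bar U\|h\|_1\le\frac n{\varphi|S|}\sum_{\text{soft }e\in S}t_0\bar U\big(\lambda_e(z)+\lambda_e(y^0)\big)=O(n^{-0.75})\,\Gamma(z).\tag{6}$$

**Sampling.** Write each remaining soft term as its value at $y^0$ plus an increment. The increment is a $\kappa\bar U$-Lipschitz function of $h_u-h_v$ that vanishes at zero. Keep each increment with probability $n^{-0.1}$, multiplied by $n^{0.1}$.

By symmetrization and contraction, the expected maximum error over $\|h\|_1\le R$ is $O(n^{0.1}\kappa\bar UR)$ times the expected maximum of $n$ sums, each of at most $2n$ random signs. This is $O(n^{0.61}\bar UR)$.

Apply Markov's inequality to the $O(\log n)$ relevant dyadic values $R\ge n^{-0.75}/(t_0\bar U)$. With (6), this gives $t_0|\tilde f-f|\le n^{-0.12}\Gamma$ everywhere, which implies (5). □

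### 3.2 The path within an epoch

A *group* consists of the hard arcs with one capacity range and one sign of $s_e(y^0)$. For a negative group, write $(-s)_+=-s+s_+$ and add the linear part to the explicit terms. Negating costs and potentials then turns it into a positive group.

We describe only positive groups. All later constructions are made for each of the $O(1)$ groups.

Let $t_\tau=t_0e^{\tau\gamma_J}$, for as long as this is at most $\kappa t_0$. For $\tau\ge1$ let $y^\tau$ minimize $t_\tau\tilde f+\Psi$. These *path points* are determined before any later random choice in the epoch. By Lemma 2.2(a) and (5),

$$t_\tau\big(\tilde f(y^\tau)-\inf\tilde f\big)=O(\nu)\qquad(\tau\ge0).\tag{7}$$

An arc of a group is *low* at $x$ if $t_0U_es_e(x)<n^{-1.85}$.

**Lemma 3.2.**

*(a) At most $n^{1.99}$ arcs are low at $y^\tau$. The same holds at the minimizer of $g+\Psi$ whenever $g\ge t_{\tau+1}\tilde f$ is convex, equality holds at $y^\tau$, and $g-t_{\tau+1}\tilde f$ does not depend on $\lambda$.*

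*(b) If $t_\sigma\le t_\tau\le e^{\gamma_i}t_\sigma$, then*
$$\tfrac12\Psi(y^\sigma)+\tfrac12\Psi(y^\tau)-\Psi\big(\tfrac12(y^\sigma+y^\tau)\big)=O(\nu\gamma_i^2).$$

*(c) At most $\mu n^2$ arcs of a group have $s_e(y^\tau)\le\mu^2|s_e(x^*)|$.*

*Proof.* (a) Suppose a barrier arc is low at the point in question. By Lemma 2.2(b), its factor $\lambda_e+s_e$ has shrunk by more than $n^{0.04}$ since $y^0$. It therefore shrank by at least $n^{0.02}$ either between $y^0$ and $y^\tau$, or between $y^\tau$ and the new point.

Apply (4) at the later point, with the earlier point as $z$. By (7), the right side is $O(\kappa\nu)$ in both cases. So only an $O(\kappa\nu n^{-0.02})$ fraction of $S$ is low. The transfer principle extends this bound to all arcs.

(b) By (5) and (7), $y^0$ is within $O(\nu n^{-0.1})$ of the minimum of $t_0\tilde f+\Psi$. With Lemma 2.2(c), both points are therefore within $O(\nu\gamma_i^2)$ of the minimum of $t_\sigma\tilde f+\Psi$. The claim follows because $\tilde f$ is convex.

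(c) Apply (4) with $z=x^*$. By (5), the average of $|s_e(x^*)|/\lambda_e(y^\tau)$ over $S$ is $O(\nu)$. Barrier arcs that are not low have $\lambda_e\le2s_e$. Now use Markov's inequality, part (a), and the transfer principle. □

## 4 Protecting hard arcs

Fix a group, a path point $y$ called the *snapshot*, and a uniformly random $P\in\mathcal P_j$. Put $\ell_e=s_e(y)$ for arcs of the group with $s_e(y)>0$, and $\ell_e=\infty$ for all other entries. We also write $\ell(w,g)$ for the entry where lines $w$ and $g$ cross.

The construction uses the sampled balls of Thorup and Zwick [TZ05]. Here paths may pass only through landmarks, and every test has a one-sided form that Section 7 can evaluate.

### 4.1 Tests

Call the landmarks of layer 0 *centers*, and number them $1,\dots,k$. Define

$$d_1(u,a)=\ell(u,a),\qquad d_{i+1}(w,a)=\min_{g\in\text{layer }i}\big(\ell(w,g)+d_i(g,a)\big)\quad(1\le i<H).$$

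Thus $d_i(\cdot,a)$ is defined on rows for odd $i$ and on columns for even $i$.

Let $Z_p$ be the first $2^p$ centers. A *selector* is a nonempty intersection of some $Z_p$ with a residue class modulo one of the first $4H^2$ primes. There are $H^{O(1)}$ selectors.

Given $a\in Z_p$ and at most $4H$ other centers, some selector inside $Z_p$ contains $a$ and none of the others. Indeed, each of the differences has fewer than $H$ prime factors.

There is one *test* for each selector $Z$ and each layer $1\le i<H$, with $\beta(g)=\min_{a\in Z}d_i(g,a)$. There is also a base test for layer 0, with $\beta=0$.

In a test, let $\alpha(w)$ be the $r$-th smallest value of $\ell(w,g)+\beta(g)$ over the landmarks $g$ of its layer. An arc $e$ between a line $w$ and an arbitrary line $g$ *fails* the test if

$$2s_e(y)+\beta(g)<\alpha(w).\tag{8}$$

A line $w$ is *exceptional* in either of two cases:

- it has a low arc to a landmark;
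- some ball $\{a:d_i(w,a)\le\tau\}$ contains more than $4H$ centers of some $Z_p$ and none of $Z_{p-1}$.

An arc is *protected* by $P$ if it fails no test and neither of its lines is exceptional.

A line $w$ is *heavy* if it is exceptional, or if for some test more than $\xi n/4$ lines $g$ satisfy $\ell(w,g)+\beta(g)<\alpha(w)$. Here $\xi=128H/k$.

**Lemma 4.1.** *The expected number of heavy lines is at most $n/k$.*

*Proof.* By the transfer principle it suffices to consider a uniform tuple.

The function $\beta$ does not depend on the layer that defines $\alpha$. A test makes $w$ heavy only if fewer than $r$ of these $k$ landmarks fall among a fixed $\xi/4$ fraction of the lines. This has probability at most $e^{-4H}$.

Given the other layers, the values $d_i(w,a)$ for the $k$ centers are independent and identically distributed. Break ties at random. The $4H$ nearest centers of $Z_p$ all avoid $Z_{p-1}$ with probability at most $2^{-4H}$.

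By Lemma 3.2(a), low arcs make at most $2Kn^{0.99}$ lines exceptional in expectation. These three contributions sum to $o(n/k)$. □

### 4.2 Stars

For a line $w$, a layer $i\ge1$, and a center $a$, call $\ell(w,g)+d_i(g,a)$ the *route through $g$*. Let $\rho_1\le\rho_2\le\cdots$ be the routes through the landmarks of layer $i$.

The triple $(w,i,a)$ is a *star* if $\rho_r<\infty$ and, for some $Z_p\ni a$, at most $4H$ centers $a'\in Z_p$ satisfy $d_{i+1}(w,a')\le d_{i+1}(w,a)$. Each line has at most $4H^3$ stars.

**Lemma 4.2.** *A protected arc $uv$ has $s=s_{uv}(y)>0$. Its two lines have stars with a common center. In each of these stars, both $\rho_r$ and the route through the arc's other line are at most $2Hs$.*

*Proof.* Let $w_i=u$ for odd $i$ and $w_i=v$ for even $i$. Put $A_i=\{a:d_i(w_i,a)\le2is\}$. The base test gives $s>0$ and $A_1\ne\varnothing$.

Suppose a selector $Z$ meets $A_i$. Its test gives $r$ landmarks with routes of length at most $2(i+1)s$ from $w_{i+1}$ to centers in $Z$. In particular, $Z$ meets $A_{i+1}$.

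Hence the least $p$ for which $A_i$ meets $Z_p$ is nonincreasing in $i$. Since $H>2(\log_2k+1)$, it takes the same value $p$ at three consecutive indices $i,i+1,i+2$. Neither line is exceptional, so $A_{i+1}$ and $A_{i+2}$ each contain at most $4H$ centers of $Z_p$.

Take $a\in A_i\cap Z_p$, and a selector that contains $a$ and no other center of $A_{i+1}$. The $r$ routes just described must all end at $a$. Thus $a\in A_{i+1}$, and $(w_{i+1},i,a)$ is a star with the stated bounds. Repeating this argument once gives the star $(w_{i+2},i+1,a)$. □

For a point $x$ put $h=x-y$. The *displacement* $\delta(x)$ of a star is $h_a-h_u$ if its line is a row $u$, and $h_v-h_a$ if its line is a column $v$. The two stars of Lemma 4.2 satisfy

$$s_{uv}(x)=s-\delta_u(x)-\delta_v(x).\tag{9}$$

**Lemma 4.3.** *For a fixed path point $z$, both properties below hold with probability at least $1-2n^{-0.4}$.*

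*(R1) In every star, if $q\ge1$ landmarks have routes at most $\tau<\infty$, then at most $\kappa qn/k$ lines do.*

*(R2) For every line and layer, if $q\ge r$ of the line's group arcs to that layer have $s_e(z)\le-\tau$, then at least $qn/(\kappa k)$ of its group arcs do.*

*Proof.* Again consider a uniform tuple.

A failure of (R1) means that the $\lceil\kappa qn/k\rceil$ lines with the shortest routes contain at most $q$ landmarks. This has probability at most $e^{-\kappa/8}$.

A failure of (R2) means that at least $q$ landmarks lie among the $\lfloor qn/(\kappa k)\rfloor$ arcs with smallest $s_e(z)$. This has probability at most $(e/\kappa)^q$.

Since $\kappa^r\ge n^3$, a union bound and the transfer principle finish the proof. □

## 5 Snapshots and lists

A level-$j$ snapshot is taken at $y^\tau$ whenever $\tau$ is a multiple of $\gamma_j/\gamma_J$. An epoch has $O(k_j^{4/5}\log n)$ of them. Each draws $200J$ tuples independently from $\mathcal P_j$.

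Consider the step from $y^\tau$ to $y^{\tau+1}$. Let $y_{(i)}$ be the latest level-$i$ snapshot, so $y_{(J)}=y^\tau$, and put $y_{(J+1)}=y^{\tau+1}$. *Hop $i$* goes from $y_{(i)}$ to $y_{(i+1)}$.

Put $\theta_j=1/(4H_j)$. Fix a level-$j$ tuple and a hop $i\ge j$.

- A group arc *jumps* if it is low at either end of the hop, or if its reduced cost $s_e$ changes by more than a fraction $\theta_j/(8J)$.
- A line is *disturbed* if it has a jumping arc to a landmark.
- The tuple *breaks* in the hop if an arc between two of its landmarks jumps, or if it disturbs more than $n/k_i$ lines. It also breaks in hop $J$ if (R1) or (R2) fails for $z=y^{\tau+1}$.

The algorithm can evaluate these conditions for every hop $i<J$.

**Lemma 5.1.** *With probability $1-o(1)$, at every step each level $j$ has a tuple that breaks in none of the hops $j,\dots,J$.*

*Proof.* **Landmark arcs.** Suppose an arc of $G_P$ jumps and is low at neither end. By Lemma 2.2(b), $\lambda_e\le(1+n^{-0.04})s_e$ at both ends. Thus $\lambda_e$ and $s_e$ both change by $\Omega(\theta_j/J)$ times the larger value of $\lambda_e$. By (3), the midpoint gap of $\psi_P$ on this hop is $\Omega(\theta_j^2/J^2)$.

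By Lemma 3.2(b), the average of this gap over $\mathcal P_j$ is $O(K_j^{3/2}\nu\gamma_i^2)$. Low arcs add $O(K_j^2n^{-0.01})$ to the probability of a jump. So the probability that some landmark arc jumps is

$$p_0\le k_j^{3/2}k_i^{-8/5+o(1)}.$$

**Disturbed lines.** Condition a uniform tuple on its columns, and let $\zeta$ be the fraction of disturbed rows. No landmark arc jumps with probability $(1-\zeta)^K$. Moreover,

$$K\zeta(1-\zeta)^K\le1-(1-\zeta)^K.$$

Use the transfer principle on both sides. The expected number of disturbed rows, counted only when no landmark arc jumps, is at most $n(p_0/K_j+2n^{-0.4})$. The same holds for columns.

Markov's inequality and Lemma 4.3 now show that a tuple breaks in hop $i$ with probability at most $k_i^{-1/11}$.

**Union bound.** Given the path points, the tuples are independent. At least 200 of them break in one hop with probability at most $(200J)^{200}k_i^{-200/11}\le k_i^{-18}$.

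There are at most $k_i^{12}$ instances of hop $i$, because $\log n\le(2k_1)^{10}$. So with probability $1-o(1)$, at most $199J$ tuples of any level are broken at any step. □

Let $X_i$ be the set of group arcs in lines disturbed in hop $i$ by tuples that do not break in that hop. Then $|X_i|\le n^2k_i^{-1+o(1)}$. Put $X_0=\varnothing$, and let $L_0$ be the whole group.

**Proposition 5.2.** *At each level-$j$ snapshot we can compute a list $L_j\subseteq L_{j-1}\cup X_{j-1}$ such that every omitted arc is protected by all the new tuples, and $\mathbb E|L_j|\le n^2k_j^{-1+o(1)}$. The expected work per epoch is $O(m)+n^2/\log^{1/100-o(1)}n$.*

We prove this in Section 7.

## 6 One step of the path

Write $y=y^\tau$, $z=y^{\tau+1}$, $t=t_{\tau+1}$, and $F=t\tilde f+\Psi$.

For each group and level, choose a tuple that has not broken in a hop $i<J$. There are $n^{o(1)}$ combinations. We run the procedure below for each of them and keep the point with the smallest value of $F$. By Lemma 5.1, some combination is *good*, meaning that none of its tuples breaks in hop $J$ either.

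### 6.1 The model and the release rule

A star of a chosen level-$j$ tuple is *active* if its line is not exceptional and is not disturbed by that tuple in hops $j,\dots,J-1$. Its displacement is measured from its own snapshot. In formulas about a star, $k$ and $\theta$ refer to its level.

Call a group arc *hidden* if it is neither a barrier arc nor in $L_J$. Consider the last level $j$ at which a hidden arc belonged to $L_{j-1}\cup X_{j-1}$. It is protected at that level, and it lies in no $X_i$ with $j\le i<J$. Hence its two stars from Lemma 4.2 are active.

Sum the changes in reduced cost along a shortest route. This shows that every active star has $|\delta(y)|\le\theta\rho_r/4$. In a good combination the same bound holds at $z$, unless the star's line is disturbed in hop $J$.

Give a star the coefficient $C_*=r\kappa^2t\bar Un/k$. Define two penalties by summing over the active stars:

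$$P(x)=\sum C_*\sum_{l\ge r}(\delta(x)-\theta\rho_l)_+,\qquad Q(x)=\eta\sum\Big(\frac{\delta(x)}{\theta\rho_r}-\frac14\Big)_+.$$

The penalty $P$ stands in for the hidden arcs. The much weaker penalty $Q$ limits how many lines move. Its coefficient $\eta$ is fixed below.

Let $F_0$ be $F$ without the terms of the hidden arcs. One *round* consists of two operations.

1. *Solve.* Compute the minimizer $x$ of $M=F_0+Q+P$ by Lemma 2.3.
2. *Release.* Release every line that has an active star with $\delta(x)>\theta\rho_r/2$. Also release every line that has more than $n/k_J^2$ non-hidden group arcs low at $x$. The arcs of a released line are no longer hidden, and its stars are no longer active.

After the release, (9) and Lemma 4.2 show that every hidden arc has positive reduced cost at $x$. So $F(x)=F_0(x)$ can be evaluated for every combination, good or not.

### 6.2 Convergence

**Lemma 6.1.** *For a good combination and a suitable fixed sequence of values of $\eta$, $O(\kappa^5\log n)$ rounds reach any fixed inverse-polynomial error in $F$. They release at most $\kappa^{12}n/k_J$ lines.*

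*Proof.* **The model is an upper bound.** By (9), a hidden arc contributes at most

$$t\kappa\bar U\big((\delta_u-s/2)_++(\delta_v-s/2)_+\big).$$

Fix a star and a threshold $\tau'$, and let $q$ be the number of indices $l$ with $\theta\rho_l\le\tau'$. Suppose a hidden arc assigned to this star has $s/2\le\tau'$. Then $2Hs\le\tau'/\theta$, so $q\ge r$ by Lemma 4.2.

By (R1), there are at most $\kappa qn/k\le\kappa r(q-r+1)n/k$ such arcs. Integrating over $0\le\tau'\le\delta$ shows that $F_0+P\ge F$. Both penalties vanish at $y$, so Lemma 3.2(a) applies to $x$.

**A potential for the unreleased lines.** Define

$$\Phi=\sum_{\text{active stars}}C_*\sum_{l\ge r}(\delta(z)-4\rho_l)_+.$$

Write $\Phi^-$ and $\Phi$ for its values before and after this round's release.

Let $B$ be the sum of $tU_e(-s_e(z))_+$ over those non-barrier group arcs that were hidden during the solve or are not low at $x$. We claim that

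$$\Phi\le\kappa^4B.\tag{10}$$

Take a surviving star with exactly $q\ge r$ routes below $\delta(z)/4$. It contributes at most $qC_*\delta(z)$ to $\Phi$.

Between the snapshot and $z$, the reduced cost of each landmark arc changes by less than its own length. So the first arc of each of these $q$ routes has

$$s_e(z)\le\rho_l-\delta(z)\le-\delta(z)/2.$$

By (R2), at least $qn/(\kappa k)$ arcs of the line satisfy this bound. At most $n^{0.92}+n/k_J^2$ of them are left out of $B$, which is less than half. The line therefore contributes at least $qnt\bar U\delta(z)/(4\kappa k)$ to $B$.

The ratio of the two contributions is at most $4r\kappa^3$. Each line has $n^{o(1)}$ stars, and each arc has two lines. This proves (10).

**The weak penalty at the target.** Put $\bar n=\kappa n/k_J$, and assume $\eta\le1/\bar n$. Only the stars of lines disturbed in hop $J$ contribute to $Q(z)$, and there are at most $n^{1+o(1)}/k_J$ of them. Each contributes at most

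$$4\eta/\theta+\eta(\delta(z)-4\rho_r)_+/(\theta\rho_r).$$

The line of an active star has no low arc to a landmark at its snapshot. Hence $t\bar U\rho_r\ge n^{-1.85}/\kappa$, and $C_*\theta\rho_r\ge n^{-0.86}$. Since $\eta\le n^{-0.99}$,

$$Q(z)\le\eta\bar n+\Phi^-/(2\kappa^4).\tag{11}$$

**Optimality of the model.** Put $G=F_0+Q$. Optimality of $x$ gives a multiplier $\pi_l\in[0,C_*]$ for each hinge of $P$, such that $-\sum\pi_l\nabla\delta$ is a subgradient of $G$ at $x$. A multiplier is positive only if $\delta(x)\ge\theta\rho_l$, and $P(x)=\sum\pi_l(\delta(x)-\theta\rho_l)$.

Let $x^-$ be the previous round's point, or $y$ in the first round. Then $\delta(x^-)\le\theta\rho_r/2$ and $P(x^-)=0$. The subgradient inequality at $x^-$ gives

$$M(x^-)-M(x)\ge\tfrac12\sum\pi_l\theta\rho_l.\tag{12}$$

The non-hidden terms counted in $B$ vanish near $x$. Deleting them from $G$ preserves the subgradient. The hidden terms belong to $F$ but not to $G$. The subgradient inequality at $z$ therefore gives

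$$F(z)+Q(z)-B\ge M(x)-\sum\pi_l\delta(z).\tag{13}$$

Every star with a positive multiplier is released. Hence

$$\sum\pi_l\delta(z)\le4\sum\pi_l\rho_l+\Phi^--\Phi.\tag{14}$$

**Contraction.** Let $D=M(x)-F(z)\ge0$. Let $D^-$ be its value in the previous round, or $F(y)-F(z)$ in the first round. By Lemma 2.2(a), (5), and (7), this initial value is at most 1.

If $\eta$ never increases, then $M(x^-)-F(z)\le D^-$. Combining (10)–(14) gives

$$\frac8{\theta_J}(D^--D)+2(\Phi^--\Phi)\ge D+\frac{\Phi}{2\kappa^4}-\eta\bar n.$$

Since $1/\theta_J=O(\log n)$, it follows that

$$D+\Phi\le(1-2\kappa^{-5})(D^-+\Phi^-)+\eta\bar n.$$

Choose a polynomial upper bound $\Pi_0$ on the initial value of $D+\Phi$. Put $\Pi_i=(1-\kappa^{-5})^i\Pi_0$, and in round $i$ take

$$\eta=\kappa^{-5}\min\{1,\Pi_{i-1}\}/\bar n.$$

By induction, $F(x)-F(z)\le D+\Phi\le\Pi_i$ after round $i$.

**Counting releases.** In round $i$ we have $Q(x)\le D\le\min\{1,\Pi_{i-1}\}$. So at most $4\kappa^5\bar n$ stars trigger a release. By Lemma 3.2(a), the rule for low arcs releases $O(n^{0.99}k_J^2)$ lines. Summing over the rounds gives the stated bound. □

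Abandon any combination that exceeds this number of releases. Each solve then has expected size $O(\kappa^{12}n^2/k_J)$. All the steps of an epoch cost

$$k_J^{4/5}\cdot\kappa^5\cdot\kappa^{12}n^{2+o(1)}/k_J=n^{2-\Omega(1)}.\tag{15}$$

## 7 Computing the lists

Computing the distances $d_i$, the tests, and the disturbed lines costs $O(n^{1.1})$ per epoch. It remains to apply the tests to the arcs.

Let $j_0$ be the first level with $k_{j_0}\ge\log^{30}n$. Then $j_0=O(1)$ and $\mu\le1/k_{j_0}$. Levels up to $j_0$ use packed records.

### 7.1 Packed comparisons

A *class* consists of two vectors $A,A'$ and a tolerance $\omega\ge0$. Each arc of the group is assigned a class such that

$$\tilde c_{uv}=A_u+A'_v\qquad\text{satisfies}\qquad0\le c_{uv}-\tilde c_{uv}\le\omega.$$

Initially all arcs have $\tilde c=-W$ and $\omega=2W$. Entries outside the group share one class with a very large value. There will be polylogarithmically many classes. Representations of this kind appear in work on min-plus products [Fis26].

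Cut the matrix into $T\times T$ tiles, where $T$ is a large power of $\log n$. A *record* holds an entry's position in its tile and its class, in $O(\log\log n)$ bits. Lists are stored tile by tile as strings of records. We also keep the whole matrix of classes, packed both by rows and by columns.

A fixed multitape Turing machine can be simulated at $\Omega(\log n)$ steps per word operation, using a table of size $o(n)$ [HPV75]. Sorting, merging, and filtering within a tile therefore cost

$$\varepsilon=(\log\log n)^{O(1)}/\log n$$

word operations per record.

At the same price we can evaluate any *query* $\tilde c_{uv}<a_u+a'_v$ on a list. By Fredman's trick [Fre76], it is equivalent to $A_u-a_u<a'_v-A'_v$. For each tile and class, replace these $2T$ numbers by their ranks. Attach the ranks to the records by sorting, and compare them.

Each such operation has additional overhead $n^2\log^{O(1)}n/T$. There are polylogarithmically many operations, so a large enough $T$ makes the total overhead $O(n^2/\log n)$. The same allowance covers moving the portions of lines between tiles.

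### 7.2 Refining the classes

At a snapshot $y$, put $\tilde s_{uv}=\tilde c_{uv}+y_u-y_v$. An arc is *imprecise* if $\tilde s_e<\omega$. Every other arc has $s_e(y)\le2\tilde s_e$.

Call an arc *settled* if $2\omega\le\mu^2|s_e(x^*)|$. Tolerances will only decrease, so a settled arc stays settled. An imprecise arc has $s_e(y)<2\omega$. By Lemma 3.2(c), at most $\mu n^2$ settled arcs are imprecise at any snapshot.

**Lemma 7.1.** *Given a set $I$ of at least $48\mu n^2$ imprecise arcs, we can in time $O(|I|)$ create polylogarithmically many classes and settle at least $|I|/16$ further arcs in expectation. The total expected size of all such batches in an epoch is $O(m)$.*

*Proof.* Draw a sequence of independent uniform columns, and another of rows. For a row $u$, let $p(u)$ be the first column in the sequence with $(u,p(u))\in I$.

Split $I$ into cells according to the pair $(p(u),v)$. In cell $(p,v)$, let $q$ be the first row of the second sequence that occurs in the cell. For an arc $uv$ in this cell, put

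$$\Delta=c_{uv}-c_{up}-c_{qv}+c_{qp}.$$

This is the normalization by a sampled row and column used in [BGSV16].

Let $\omega$ be $\mu^2|\Delta|/8$ rounded down to a power of two. Round $\Delta$ down to a multiple $\tilde\Delta$ of $\omega$. If $\Delta=0$, take $\omega=\tilde\Delta=0$. If it lowers the tolerance, assign the arc to the class

$$A_u=c_{up}-c_{qp}+\tilde\Delta,\qquad A'_v=c_{qv},$$

where missing costs are read as zero.

Potentials cancel in $\Delta$. So the arc becomes settled whenever it has the largest value of $Y_e=|s_e(x^*)|$ among these four arcs.

Call $uv$ *favorable* if $Y_{uv}\ge Y_{u,p(u)}$. The column $p(u)$ is uniform among the arcs of $I$ in row $u$. Hence at least half of $I$ is favorable in expectation.

Consider a cell with $n_1$ arcs, of which $n_2$ are favorable. A favorable arc $uv$ is settled if $qv$ is favorable and $Y_{qv}\le Y_{uv}$. The expected number of such arcs is at least $n_2^2/(2n_1)$. By Cauchy–Schwarz, the expected total over all cells is at least $|I|/8$.

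Now truncate the two sequences to lengths $1/\mu$ and $1/\mu^2$, and skip the arcs that lose their $p$ or $q$. A set of $d$ lines misses $h$ samples with probability $(1-d/n)^h\le n/(dh)$. So each truncation loses at most $\mu n^2$ arcs in expectation.

At most $\mu n^2$ arcs of $I$ were already settled. This leaves $|I|/8-3\mu n^2\ge|I|/16$ newly settled arcs.

After truncation there are $O(\mu^{-5}\log n)$ possible new classes. Three passes over $I$ find $p$, $q$, and the classes. The last assertion holds because at most $m$ arcs can become settled. □

### 7.3 Answering a query without a full scan

Even a packed scan of the whole matrix is too slow for level 1. The next structure uses the dominance view of min-plus comparisons [Fre76, Cha08]. Here $\xi$ has its level-1 value, so $\xi\ge\log^{-1/10}n$.

**Lemma 7.2.** *A packed matrix $\tilde c$ can be preprocessed in time $O(\varepsilon\xi^{-7}n^2)$ to do the following. Let a query be independent of the preprocessing randomness, and let $Y$ be the set of entries that satisfy it. Then $Y$ can be listed in packed form in expected time $O(\varepsilon(\xi n^2+hn))$, apart from the overhead of Section 7.1. Here $h$ is the number of rows with more than $\xi n/2$ entries in $Y$.*

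*Proof.* **Preprocessing.** Sample $R=\lceil\xi^{-2}\rceil$ *pivot* columns and $R'=\lceil\xi^{-5}\rceil$ rows. For a pivot $p$ put $D_p(u,v)=\tilde c_{uv}-\tilde c_{up}$.

Let $\iota_p(u,v)$ be the number of sampled rows $q$ with $D_p(q,v)\le D_p(u,v)$. All these numbers are obtained from $RR'$ packed queries.

The *type* of row $u$ lists $\iota_p(u,p')$ for all pairs of pivots. There are at most $(R'+1)^{R^2}=n^{o(1)}$ types. Sort the rows by type and cut them into blocks of $T$ rows.

For each pivot $p$, block, and column, store the records in order of $\iota_p$, with a pointer to the end of each value.

**Prefixes.** Given the query, say that $v$ *precedes* $p$ in row $u$ if $D_p(u,v)<a'_v-a'_p$. Let $\iota_p^*(v)$ be the number of sampled rows in which this happens.

Precedence implies $\iota_p(u,v)\le\iota_p^*(v)$. For each pair $(p,v)$, the converse fails in at most $n/R'$ rows in expectation. These are the rows whose values lie between the threshold and the next sampled value.

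**Choosing pivots.** In row $u$, let $p(u)$ be the pivot of rank $\lceil\xi R\rceil$ under precedence, with ties broken by index. For each block choose the most common value $p$ of $p(u)$. Call a row *regular* if $p(u)=p$ and $(u,p)\notin Y$.

In a regular row, every entry of $Y$ precedes $p$. It therefore suffices to retrieve the prefixes $\iota_p\le\iota_p^*$ in every block, together with all irregular rows, and to test these records.

**Cost.** In all but $R^2n/R'=O(\xi n)$ rows in expectation, the type determines the order of the pivots. Only $n^{o(1)}$ rows lie in blocks of mixed type. Hence $O(\xi n)$ rows have $p(u)\ne p$ in expectation.

A row with at most $\xi n/2$ entries in $Y$ has $(u,p(u))\in Y$ with probability at most $e^{-\xi R/6}\le\xi$.

In each row, $O(\xi n)$ columns precede $p(u)$ in expectation. The prefixes contain a further $Rn^2/R'=O(\xi n^2)$ entries in expectation. □

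### 7.4 Proof of Proposition 5.2

Call an arc a *true failure* if, for one of the new tuples, it lies in a heavy line or satisfies $\ell(w,g)+\beta(g)<\alpha(w)$ in some test. Also count all low arcs as true failures. By Lemmas 3.2(a) and 4.1, there are at most $n^2k_j^{-1+o(1)}$ true failures in expectation.

**Unpacked levels.** For $j>j_0$, apply (8) directly to $L_{j-1}\cup X_{j-1}$. Keep the arcs that fail or lie in exceptional lines. All of them are true failures.

Since $k_j^{4/5}\le k_{j-1}^{9/10}$, the expected cost per epoch is

$$O(k_j^{4/5}\log n)\cdot n^2k_{j-1}^{-1+o(1)}\le n^2\log n\cdot k_{j-1}^{-1/10+o(1)}.$$

The sum over these levels is $O(n^2/\log n)$.

**Packed levels.** For $j\le j_0$, use $\tilde s$ in place of $s$ in (8). This can only add failures. Each test is now a query, with infinite values represented by large numbers chosen so that entries outside the group never fail.

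Let $L$ be the resulting list, including the arcs of exceptional lines. Let $I$ be its set of imprecise arcs, found by one more comparison. While

$$|I|\ge\max\big\{48\mu n^2,\ |L|/\sqrt{\log n}\big\},$$

apply Lemma 7.1 to $I$, and retest $L$. Each repetition costs $O(|I|)$, so all repetitions together cost $O(m)$ in expectation. The time cap of Section 8 limits their number to $O(1/\mu)$.

A failing arc that is not imprecise is a true failure. The final list therefore has the required expected size.

Changed classes are written into the packed matrix. They are also appended to a patch list for each of the $O(1)$ packed levels. A patch list is merged into its level's list before that list is next scanned. This costs $O(1)$ per change.

For $2\le j\le j_0$, the scans cost $\varepsilon$ times the unpacked bound. This is $n^2k_{j-1}^{-1/10+o(1)}$ per epoch.

**Level 1.** Keep the structure of Lemma 7.2 for the matrix and for its transpose. Records changed since the last preprocessing are held in a buffer. The buffer is scanned with every query and overrides the old records.

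Rebuild when the buffer reaches $\xi^2n^2$ records. This costs $O(\varepsilon\xi^{-9})=O(1)$ per change. The first construction costs $n^2/\log^{0.3-o(1)}n$.

The structure returns exact answers. So its random choices affect neither later queries nor later changes, and Lemma 7.2 applies. For each test, the number $h$ in that lemma is at most

$$\#\{\text{heavy lines}\}+O\!\left(\frac{n^{1.99}+\xi^2n^2+|I|}{\xi n}\right),$$

where $I$ is the first set of imprecise arcs found at this snapshot.

If $|I|\ge\xi^2n^2$, then $I$ is refined, and its term costs $\varepsilon k_1^{o(1)}|I|/\xi=O(|I|)$. All other terms cost $\varepsilon n^2k_1^{-1+o(1)}$ per snapshot in expectation, which is $n^2k_1^{-1/5+o(1)}$ per epoch.

Adding the levels gives $O(m)+n^2k_1^{-1/10+o(1)}$, as claimed. □

## 8 Proof of the main result

*Proof of Theorem 1.1.* **Preprocessing.** Check the bounds and the total demand. Remove lower bounds, loops, and arcs of zero capacity.

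As in [Ste26, Section 10], add a hub joined to every vertex in both directions, with polynomially large capacities and costs. The new instance is feasible.

If an optimal flow avoids the hub, it solves the original instance. Otherwise, consider the vertices reachable by original residual arcs from the vertices that send flow to the hub. None of them receives flow from the hub, since that would give a negative residual cycle. They therefore form a violated cut.

Next replace the costs by $c_e'=\Lambda c_e+\zeta_e$. The $\zeta_e$ are independent and uniform in $\{1,\dots,n^6\}$, and $\Lambda=20n^6\sum_eU_e$. An integral optimum for $c'$ is also optimal for $c$.

**Following the path.** Run epochs on the perturbed instance until $t\ge n$. The initial $t$ is inverse polynomial and $\kappa=n^{\Omega(1)}$, so there are $O(1)$ epochs.

By Lemma 3.1, Proposition 5.2, and (15), their expected cost is $O(m)+n^2/\log^{1/100-o(1)}n$. By (5) and (7), the last path point $y$ has $f(y)-f^*<1$.

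**Recovering the flow.** By (1), every integral optimal flow is zero on the arcs with $s_e(y)\ge1$, and saturates the arcs with $s_e(y)\le-1$. Fix these values.

Suppose four of the remaining arcs occupy two rows and two columns. Then the alternating sum of their perturbed costs is less than 4 in absolute value. For any given four arcs, this has probability at most $7n^{-6}$.

So with high probability the remaining arcs form a bipartite graph with no four-cycle, which has $O(n^{3/2})$ edges. One call to sparse flow completes an optimal integral flow.

**Recovering the potentials.** For the unperturbed costs, $y/\Lambda$ has dual error at most $1/\Lambda+1/10<1/4$. Add one uniform shift from $[0,1)$ to all its coordinates, and round down.

Each potential difference is rounded without bias to an adjacent integer. Each term of the dual objective is linear between consecutive integers. The expected objective is therefore unchanged. Since it is now integral, it is optimal with probability at least $3/4$.

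**Verification and the time cap.** Check feasibility and complementary slackness exactly, in $O(m+n)$ operations.

The high-probability events used above fail with total probability $o(1)$. The expected-work bounds hold up to the first such failure. Cap an attempt at ten times their sum, and start a new attempt if the cap is reached or the check fails.

An attempt succeeds with probability at least $1/2$. The expected total work is $O(m+n^2/\log^{1/200}n)$, and every returned answer is correct. □

*Proof of Corollary 1.2.* Maximum flow, assignment, and transportation have their usual minimum-cost flow formulations.

For shortest paths, give every arc capacity one and every vertex demand zero. If the optimum is negative, the optimal circulation contains a negative cycle. Otherwise the zero flow is optimal, so the returned potentials make all reduced costs nonnegative. Dijkstra's algorithm then finishes in $O(m+n\log n)$ operations. □

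## References

[Ans97] K. M. Anstreicher. Volumetric path following algorithms for linear programming. *Mathematical Programming*, 76, 1997.

[BGSV16] K. Bringmann, F. Grandoni, B. Saha, and V. Vassilevska Williams. Truly sub-cubic algorithms for language edit distance and RNA folding via fast bounded-difference min-plus product. *FOCS*, 2016. arXiv:1707.05095.

[Cha08] T. M. Chan. All-pairs shortest paths with real weights in $O(n^3/\log n)$ time. *Algorithmica*, 50, 2008.

[Fis26] N. Fischer. Universe reduction for APSP: equivalence of three fine-grained hypotheses. arXiv:2603.27736, 2026.

[Fre76] M. L. Fredman. New bounds on the complexity of the shortest path problem. *SIAM Journal on Computing*, 5, 1976.

[HPV75] J. Hopcroft, W. Paul, and L. Valiant. On time versus space and related problems. *FOCS*, 1975.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

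[Ste26] A. Stepin. Dense minimum-cost flow in $\ddot O(n^2\log n)$ word operations. Manuscript, November 2, 2026.

[SW19] T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019.

[TZ05] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52, 2005.

[Vai96] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

[vdBLL+21] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

[Wic26] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
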